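# Learning Boolean Combinations of Halfspaces in Subexponential Time from Few Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distribution-free PAC algorithm for the class $\mathcal C_s^d$ of all Boolean functions of $s$ halfspaces in $\mathbb R^d$. For any $1\le\tau\le\sqrt d$ and fixed accuracy, it uses $2^{s^2\tau L}$ examples and time $2^{s^2dL/\tau}$, where $L=(\lg 4ds)^{O(\lg\lg 4s)}$. The choice $\tau=\sqrt d$ gives subexponential time for up to $d^{1/4-o(1)}$ halfspaces. The bound $2^{\sqrt d(\lg d)^{O(s)}}$ of Alman, Patel and Servedio is subexponential only for $O(\lg d/\lg\lg d)$ halfspaces. For every fixed $s$, a variant runs in time $2^{o(d)}$ on polynomially many examples, as was previously shown for intersections of two halfspaces. Both algorithms can be made to tolerate random classification noise and Massart noise. No margin is assumed.

## 1. Introduction

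A concept in $\mathcal C_s^d$ is a function $f:\mathbb R^d\to\{\pm1\}$ whose value depends only on which of $s$ halfspaces contain the point. The halfspaces, the rule that combines them, and the distribution of the examples are all unknown. Bshouty, Goldman, Mathias, Suri and Tamaki [1998] showed that for constant $d$ this class is learnable in polynomial time, even with random classification noise. Their algorithm lists every way in which a hyperplane can split the sample, so it spends $m^{\Theta(d)}$ time on $m$ examples.

We treat $d$ as a growing parameter. We ask how many halfspaces can be handled in time $2^{o(d)}$, and how few examples such an algorithm needs. Our answers rest on one geometric construction. From unlabeled points alone, we compute a short list of large regions such that, whatever the $s$ halfspaces are, some region has almost all of its points in one cell of their arrangement.

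## 2. Limitations of Fixing One Halfspace at a Time

A region on which one halfspace is nearly constant can be found as follows [Alman et al. 2026]. Change coordinates so that the points are in radial isotropic position. Then guess a spherical cap whose center is slightly correlated with the unknown normal. About $2^{\tilde O(\sqrt d)}$ guesses suffice.

This step cannot simply be repeated. A second cap keeps a tiny share of the points, and these may be exactly the exceptions to the first halfspace. Protecting earlier halfspaces with ever stronger guesses multiplies the exponent once per halfspace.

We instead cut for all the halfspaces at once. Each then becomes either nearly constant or *flat*, meaning that its normal is nearly orthogonal to the surviving points. A flat halfspace reveals a change of coordinates that enlarges its margins on the points we had *before* the cut. Margins cannot exceed 1, so this can happen only a limited number of times.

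## 3. Our Contributions

Our first result, Theorem 3, is the tradeoff stated in the abstract. Its fastest setting takes time $2^{s^2d^{1/2+o(1)}}$ for $s\le d$. To obtain the quadratic dependence on $s$, we add halfspaces in recursively prepared batches, and we allow each batch to dislodge a few halfspaces that were already fixed.

Second, Theorem 4 gives the same tradeoff for noisy labels.

Third, Theorem 5 shows that for each fixed $s$, polynomially many examples suffice for time $2^{d(\lg\lg d)^{O(1)}/\lg d}$. Some restriction on $s$ is necessary here. For $s\le d$ the class shatters $\{\pm1\}^s\times\{0\}^{d-s}$, so $\Omega(2^s)$ examples are needed. (In particular, the sample bound polynomial in both $s$ and $d$ stated by Bshouty et al. cannot hold when both grow. The count in their Appendix A treats the combining rule as fixed.)

## 4. Preliminaries

A PAC learner receives independent examples $(x,f(x))$. With probability $1-\delta$ it must output a hypothesis, of any form, whose error is at most $\epsilon$. We assume $\epsilon,\delta\le1/4$. Under *Massart noise*, each label is flipped independently with an unknown probability $\eta(x)\le\eta<1/2$. *Random classification noise* is the case $\eta(x)\equiv\eta$.

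Time means the expected number of operations on real numbers, including elementary functions and Gaussian and exponential draws.

A *region of complexity $N$* is a subset of $\mathbb R^d$ defined by a Boolean circuit of size at most $N$ whose inputs are polynomial inequalities of degree at most $2s$. Put $D=(d+1)^{2s}$. Each inequality is a halfspace in at most $D$ monomials. By Sauer's lemma, the number of subsets that regions of complexity $N$ cut from $m\ge2$ points is at most
$$2^{O(ND\lg(Nm))}.\tag{1}$$

We use two known theorems.

**THEOREM 1** [Vapnik and Chervonenkis 1971]. *Let a class of hypotheses induce at most $\Pi(m)$ labelings on any $m$ points. For $m\ge2/\epsilon^2$ independent labeled examples, the probability that some hypothesis has sample error and true error differing by more than $\epsilon$ is at most $4\Pi(2m)e^{-\epsilon^2m/8}$.*

**THEOREM 2** [Diakonikolas et al. 2023; see Alman et al. 2026, Theorem 8]. *Given a finite multiset $X\subset\mathbb R^d\setminus\{0\}$, one can find in time $\mathrm{poly}(|X|,d)$ a subspace $W\ne0$ and an invertible linear map $T:W\to W$ with the following properties. First, $|X\cap W|\ge|X|\dim W/d$. Second, for every unit $v\in W$, the mean of $\langle v,Tx/\|Tx\|\rangle^2$ over $X\cap W$ is at least $1/(2\dim W)$.*

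The algorithm of Theorem 2 is randomized. Its output can be checked, so we repeat it until it succeeds.

An *$(\alpha,\beta,\xi)$-finder* takes a nonempty finite multiset $X\subset\mathbb R^d$ and runs in time $2^\beta\,\mathrm{poly}(|X|,d,s)$. It lists at most $2^\beta$ regions, each of complexity $2^\alpha$ and each containing at least $2^{-\alpha}|X|$ points of $X$. For any fixed $s$ halfspaces, with probability at least $1/2$, some listed region $R$ is *pure*: all but a fraction $\xi$ of $X\cap R$ have the same $s$ indicator values. Merging the lists of $j$ runs reduces the failure probability to $2^{-j}$.

## 5. Previous Work

The closest work is that of Alman, Patel and Servedio [2026], who learn $\mathcal C_s^d$ without noise using $2^{\sqrt d(\lg d)^{O(s)}}$ time and examples. We follow their plan of combining the transform of Forster [2002], random caps, and boosting.

For intersections of two halfspaces, Lu [2026] obtains $2^{O(\tau)}$ examples and time $2^{O(\tau+d/\tau)}$ for $\ln 2d\le\tau\le\sqrt d$. His bounds for that class are sharper than ours by logarithmic factors in the exponent. Our Lemma 1 is a version of his cap estimate, and the idea of trading the size of a cap against the number of guesses comes from there.

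On the Boolean cube, Esfandiari and Hajiaghayi [2027] learn functions of $d^{1-c}$ halfspaces agnostically in time $2^{O(d/\lg\lg d)}$. Their result allows more halfspaces and arbitrary labels, but it is slower and relies on the discrete domain. Patel and Vempala [2026] learn intersections of many halfspaces under a margin assumption.

Several other ingredients have precedents. Summing over signs in Lemma 2 is in the spirit of Bang's [1951] plank lemma. Amplifying a margin of $1/\sqrt d$ into a nearly monochromatic set goes back to Lovett [2016]. Our use of flat sets is an approximate analogue of the rank reduction of Nisan and Wigderson [1995]. Enlarging margins by rescaling appears in Dunagan and Vempala [2004]. Section 7 uses decision lists in the manner of Diakonikolas et al. [2019].

## 6. PAC-Learning $\mathcal C_s^d$

### 6.1. The Algorithm

Most of the work lies in building a finder. Replace each point $x$ by $(x,1)$ and, while building the finder, write $d\ge2$ for the new dimension. After a slight shift of thresholds, the halfspaces are given on the input points by the signs of $\langle w_i,x\rangle\ne0$, for $1\le i\le s$. No procedure below uses the $w_i$.

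**States.** A *state* $(X,F)$ consists of a nonempty submultiset $X$ of the input and a *frame* $F_i=(U_i,V_i)$ for each index $i$. A frame is a pair of $d\times d$ matrices with $V_i^\top U_ix=x$ for all $x\in X$. Define
$$u_i(x)=\frac{U_ix}{\|U_ix\|},\qquad v_i=\frac{V_iw_i}{\|V_iw_i\|},\qquad m_i(x)=\langle u_i(x),v_i\rangle .$$
The *margin* $m_i(x)\in[-1,1]$ has the sign of $\langle w_i,x\rangle$. The algorithm knows $u_i$, but it knows neither $v_i$ nor $m_i$. Initially all the matrices are the identity.

**Parameters.** Given $\xi\le1/4$, $\tau\in[1,\sqrt d]$ and a *ceiling* $M\ge1$, put
$$\zeta=\frac{\xi}{1024\,sM^2},\qquad \lambda=\ln\frac1\zeta,\qquad \rho=\frac1{32\sqrt d},\qquad a=\lambda\tau .$$
Theorems 3 and 4 use $M=\sqrt d$, and Section 8 uses a lower ceiling. We begin by drawing a family of caps according to the following lemma, which is proved in Appendix A.

**LEMMA 1.** *Let $\lambda\ge1$, $0<\rho\le1$ and $\lambda\le a\le\lambda/\rho$. Put $b=\lambda^2/(\rho^2a)$ and $\theta=\rho/(16\lambda)$. One can sample a family $\mathcal K$ of $d\,2^{O(b)}$ spherical caps for which the following holds with probability at least $1-2^{-d}$. For every unit $v$ there are weights $\pi_v(K)\ge0$, of total at most a known $\Gamma=2^{O(a)}$, such that $\psi_v(u)=\sum_{K\ni u}\pi_v(K)$ satisfies, for every unit $u$:*

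1. *$\psi_v(u)\ge1$ if $\langle u,v\rangle\ge0$;*
2. *$\psi_v(u)\le7$ if $\langle u,v\rangle\le\theta$;*
3. *$\psi_v(u)\ge e^{4\lambda}$ if $\langle u,v\rangle\ge\rho$.*

With our parameters, $b=1024\lambda d/\tau\ge\max(a,\lg d)$.

A *procedure* maps a state to a list of states. When one procedure is followed by another, the second is applied to every state returned by the first.

**Cutting.** For an index set $I$, the procedure CUT$(I)$ considers every set
$$Y=\{x\in X: u_i(x)\in K_i\text{ for all }i\in S\},\qquad S\subseteq I,\quad K_i\in\mathcal K.$$
It returns $(Y,F)$ whenever $|Y|\ge\frac12(2\Gamma)^{-|I|}|X|$.

**Tests and rescaling.** A state $(Y,F)$ and a set $J$ of $q$ indices determine the matrices
$$\Sigma_i=\mathbb E_{x\in Y}\,u_i(x)u_i(x)^\top,\qquad P_i=\Sigma_i\Big(\Sigma_i+\tfrac1{16d}\mathrm{Id}\Big)^{-1}\qquad(i\in J).$$
Each $P_i$ is symmetric with eigenvalues in $[0,1]$. The corresponding *test* $p$ and its unknown *target value* $p^*$ are
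$$p(x)=\frac1q\sum_{i\in J}u_i(x)^\top P_iu_i(x),\qquad p^*=\frac1q\sum_{i\in J}v_i^\top P_iv_i .$$
To *rescale by $(p,\sigma)$*, where $\sigma=\pm1$, put $B_i=\mathrm{Id}-\sigma P_i/40$ and replace $F_i$ by $(B_iU_i,B_i^{-1}V_i)$ for each $i\in J$. The result is again a frame.

**Retrying.** Let $\mathcal P$ be a procedure that leaves the frames indexed by $I$ unchanged, and let $q\ge1$. We define RETRY$(\mathcal P,I,q)$. If $|I|<q$, it is just $\mathcal P$. Otherwise put
$$t=\Big\lfloor\frac{640|I|}q\ln\frac M{\theta\sqrt d}\Big\rfloor+1,\qquad\nu=\frac1{8t},$$
and build the procedure in three layers.

*A halving* of $(X,F)$ starts from $X_0=X$. While $|X_j|>|X|/2$, it calls $\mathcal P$ on $(X_j,F)$ and forms the test of every returned state with every $q$-subset of $I$. Call such a test *narrow* if $p\ge1/2$ on at most half of $X_j$. If no test is narrow, the loop stops. Otherwise it picks a narrow test $p_j$ and sets
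$$C_j=\{x\in X_j:p_j(x)\ge7/8\},\qquad X_{j+1}=X_j\setminus C_j .$$
Let $X_N$ be the last set.

The halving outputs *plans*. A plan is a family of disjoint parts of $X$, each carrying a test and a sign. The part $C_j$ always carries $(p_j,+)$. The plans are as follows.

- (a) For each $j<N$: the parts $C_0,\dots,C_{j-1}$, and $\{x\in X_j:p_j(x)<1/2\}$ carrying $(p_j,-)$.
- (b) If $|X_N|\le|X|/2$: the parts $C_0,\dots,C_{N-1}$.
- (c) If $|X_N|>|X|/2$, for each test $p$ formed at $X_N$: the parts $C_0,\dots,C_{N-1}$, and $\{x\in X_N:p(x)\ge1/2\}$ carrying $(p,+)$.

Every plan covers at least half of $X$.

*A round* on $(X,F)$ performs a halving and branches over its plans. In each branch it halves the uncovered remainder, with the same frames, and it continues in this way until at most $\nu|X|$ points are uncovered. If a branch has accumulated $n'$ parts, it discards those of size below $\nu|X|/n'$. Each remaining part, with $F$ rescaled by its test and sign, is a *successor state*.

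*RETRY* performs a round on its input, then on every successor state, and so on for $t$ generations. It returns all the states returned by any of its calls to $\mathcal P$.

**Settling.** The finder runs SETTLE$(\{1,\dots,s\})$, shown in Figure 1, and lists the regions that define the returned sets. These are regions in our sense. A cap condition amounts to two inequalities of degree at most 2 in $x$, and membership in a subspace to one. A comparison of a test with a constant becomes an inequality of degree at most $2s$ once denominators are cleared.

```
SETTLE(I0) on the state (X,F), where n = |I0|:
  If I0 = {i}:
    Compute W and T for X by Theorem 2
    Form the state on X ∩ W with F_i replaced by (TΠ, (T^-1)* Π)
    If dim W < d/(4M²), abandon this state and return nothing
    Otherwise apply CUT({i}) to it and return the result
  List ← {(X,F)};  e ← n
  While e > 0:
    r ← min(e, ⌊√n⌋);  q ← ⌈r/4⌉
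    For all disjoint I, J ⊆ I0 with |I| = n − e and |J| = r:
      P ← SETTLE(J) followed by RETRY(CUT(I ∪ J), J, q)
      Apply RETRY(P, I, q) to every state of List
    List ← all states just returned;  e ← e − ⌈r/2⌉
  Return List
```

FIG. 1. The main procedure. Here $\Pi$ is the orthogonal projection onto $W$, and $*$ is the adjoint on $W$. Only frames indexed by $I_0$ are changed.

### 6.2. Analysis

This section establishes our main theorem.

**THEOREM 3.** *Let $1\le\tau\le\sqrt d$. The class $\mathcal C_s^d$ is PAC-learnable under every distribution from $2^{s^2\tau L}\,\mathrm{poly}(1/\epsilon,\lg(1/\delta))$ examples in time $2^{s^2dL/\tau}\,\mathrm{poly}(1/\epsilon,\lg(1/\delta))$, where $L=(\lg4ds)^{O(\lg\lg4s)}$.*

Assume that $\mathcal K$ satisfies Lemma 1. In a state $(X,F)$, call an index $i$

- *settled* if, for some sign $\sigma$, we have $\sigma m_i\ge\theta$ on all but a fraction $\zeta$ of $X$;
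- *flat* if $\mathbb E_Xm_i^2\le1/(128d)$;
- *steep* if $|m_i|>M/\sqrt d$ on more than a fraction $\kappa=1/(1024ds)$ of $X$.

A run of SETTLE$(I_0)$ is *tame* if no index of $I_0$ is steep in any state formed during the run, including abandoned states. When $M=\sqrt d$, every run is tame.

**LEMMA 2.** *Take any parameters allowed in Lemma 1 for which $\zeta=e^{-\lambda}\le1/(56|I|)$. Then CUT$(I)$ returns a state in which each $i\in I$ either is settled or has $|m_i|<\rho$ on all but a fraction $\zeta$ of the points. If $I=\{i\}$ and $|m_i|\ge\rho$ on more than a fraction $\zeta^2$ of the input set, it returns a state in which $i$ is settled.*

PROOF. Put $\Lambda=\zeta^{-2}$ and $c_i(x)=\psi_{v_i}(u_i(x))+\psi_{-v_i}(u_i(x))$. By Lemma 1, $c_i\ge1$ everywhere, and $c_i\ge\Lambda^2$ where $|m_i|\ge\rho$. Let
$$Z(S)=\mathbb E_X\prod_{i\in S}c_i\ \ge1,$$
and choose $S\subseteq I$ to maximize $Z(S)/\Lambda^{|S|}$.

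A choice $\omega=(\sigma_i,K_i)_{i\in S}$ of signs and caps defines a set $Y_\omega$ considered by CUT. Give it the weight $\pi(\omega)=\prod_{i\in S}\pi_{\sigma_iv_i}(K_i)$. Then
$$Q(\omega,x)=\frac{\pi(\omega)\,\mathbf 1[x\in Y_\omega]}{|X|\,Z(S)}$$
is a probability distribution. Its marginal on $x$ is proportional to $\prod_{i\in S}c_i(x)$. Given $\omega$, the point $x$ is uniform on $Y_\omega$.

For $i\in S$, property 2 of Lemma 1 and the maximality of $S$ give
$$Q[\sigma_im_i(x)<\theta]\le14\,Z(S\setminus\{i\})/Z(S)\le14\zeta^2 .$$
For $i\in I\setminus S$, maximality gives $\mathbb E_Qc_i=Z(S\cup\{i\})/Z(S)\le\Lambda$, and hence
$$Q[\,|m_i(x)|\ge\rho\,]\le\zeta^2.$$
By Markov's inequality, the probability over $\omega$ that one of these $|I|$ events has conditional probability above $\zeta$ is at most $14|I|\zeta\le1/4$.

Finally, $\sum_\omega\pi(\omega)\le(2\Gamma)^{|I|}$ and $Z(S)\ge1$. So the probability that $Y_\omega$ is too small to be returned is at most $1/2$. Some $\omega$ avoids both failures.

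Under the extra hypothesis, $Z(\{i\})>\zeta^2\Lambda^2=\Lambda$, so $S=\{i\}$. □

In a tame run, the second alternative of Lemma 2 implies
$$\mathbb E\,m_i^2\le\rho^2+\zeta M^2/d+\kappa\le3/(1024d).$$
Thus *CUT$(I)$ returns a state in which every index of $I$ is settled or flat.* We next show how flat indices are put to use. Write $H(x)=\sum_{i\in I}\ln|m_i(x)|$.

**LEMMA 3.** *Let $p$ be the test of a state $(Y,F)$ and a set $J\subseteq I$ of size $q$.*

1. *We have $p\ge7/8$ on at least half of $Y$.*
2. *If every index of $J$ is flat in $(Y,F)$, then $p^*\le1/8$.*
3. *At any point $x$ where $\sigma(p(x)-p^*)\ge1/8$, rescaling by $(p,\sigma)$ raises $H(x)$ by at least $q/640$.*

PROOF. The eigenvalues of $\Sigma_i(\mathrm{Id}-P_i)$ are at most $1/(16d)$. Taking traces gives $\mathbb E_Y(1-p)\le1/16$, and part 1 follows from Markov's inequality.

Since $P_i\preceq16d\,\Sigma_i$, we have $v_i^\top P_iv_i\le16d\,\mathbb E_Ym_i^2$. This gives part 2.

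For part 3, let $c=1/40$. Rescaling divides $m_i(x)$ by $\|B_iu_i\|\,\|B_i^{-1}v_i\|$. Using $(1-y)^{-2}\le1+2y+4y^2$ for $|y|\le c$, we obtain
$$\|B_iu_i\|^2\le1-2c\sigma\,u_i^\top P_iu_i+c^2,\qquad\|B_i^{-1}v_i\|^2\le1+2c\sigma\,v_i^\top P_iv_i+4c^2 .$$
Apply $\ln(1+y)\le y$ and sum over $J$. The increase in $H(x)$ is at least $q(c/8-5c^2/2)=q/640$. □

Say that a procedure has *cost* $k\ge1$ if two conditions hold on every input $(X,F)$.

- It performs at most $2^{kb}$ steps, each of polynomial time.
- Every state it forms, including in subroutines, has a set $X\cap R$, where $R$ has complexity $2^{ka}$ and $|X\cap R|\ge2^{-ka}|X|$. An abandoned state may be smaller by a further factor $d$.

When one procedure follows another, their costs add, up to an additive constant. A *goal* is any property of states, and it may depend on the $w_i$.

**LEMMA 4.** *If $\mathcal P$ has cost $k\ge|I|$, then RETRY$(\mathcal P,I,q)$ has cost $O(\lambda^2(1+|I|/q)\,k)$. Suppose further that RETRY is called, within a tame run, on a state in which all of $I$ is settled. Suppose also that each of its calls to $\mathcal P$ returns a state that either meets a given goal or has at least $q$ flat indices in $I$. Then RETRY returns a state that meets the goal.*

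PROOF. The case $|I|<q$ is immediate, so let $|I|\ge q$.

*Cost.* Since $M/(\theta\sqrt d)=512\lambda M$, we have $t=O(\lambda|I|/q)$ and $\lg(1/\nu)=O(\lambda)$. In a halving, Lemma 3(1) gives $|C_j|\ge2^{-ka-2}|X|$. So there are $2^{O(ka)}$ calls to $\mathcal P$ and $2^{O(ka)}$ parts in each plan, and the halving takes $2^{O(kb)}$ steps.

A round nests $O(\lambda)$ halvings. The sets on which it calls $\mathcal P$, and its successor states, have relative size at least $\nu2^{-O(ka)}$ and complexity $2^{O(ka)}$. Hence a round has cost $O(\lambda k)$, and $t$ generations have the stated cost.

*One halving.* Suppose, for a contradiction, that no call to $\mathcal P$ returns a state meeting the goal. Call a plan *valid* if $\sigma(p(x)-p^*)\ge1/8$ throughout each part, where $(p,\sigma)$ is the pair that the part carries. We claim that every halving has a valid plan.

If some $p_j^*$ exceeds $3/4$, take the least such $j$. In the corresponding plan (a), the earlier parts have a gap of at least $7/8-3/4$, and the last part has a gap of at least $3/4-1/2$.

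Otherwise every $C_j$ has a gap of at least $1/8$. If $|X_N|\le|X|/2$, plan (b) is therefore valid. If $|X_N|>|X|/2$, the call on $X_N$ returned a state with $q$ flat indices. By Lemma 3(2) their test has $p^*\le1/8$, so its plan (c) is valid. This proves the claim.

*One round.* Suppose that $H\ge h$ on a fraction $\phi$ of $X$. Follow the branch that always takes a valid plan. Its retained parts are disjoint and miss at most $2\nu|X|$ points. So in one of them $H\ge h$ on a fraction at least $\phi-2\nu$. By Lemma 3(3), the corresponding successor state has $H\ge h+q/640$ on that fraction.

*All rounds.* Initially $H\ge|I|\ln\theta$ on a fraction at least $1-|I|\zeta\ge3/4$. After $t$ generations, some state has
$$H\ge|I|\ln\theta+tq/640>|I|\ln(M/\sqrt d)$$
on a fraction at least $3/4-2t\nu=1/2$. Some index then has $|m_i|>M/\sqrt d$ on a fraction at least $1/(2s)>\kappa$. That index is steep, contrary to tameness. □

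**LEMMA 5.** *For $|I_0|=n$, SETTLE$(I_0)$ has cost $n^2\lambda^{O(\lg\lg4n)}$. In a tame run, from any input state, it returns a state in which all of $I_0$ is settled.*

PROOF. We use induction on $n$.

*Base case.* Let $I_0=\{i\}$. A state that is not abandoned keeps a fraction at least $1/(4M^2)\ge e^{-\lambda}$ of $X$, so the cost is $O(1)$. In the state on $X\cap W$ we have $v_i\in W$, and so $\mathbb E\,m_i^2\ge1/(2\dim W)$.

If this state were abandoned, then $\mathbb E\,m_i^2>2M^2/d$. We would have $|m_i|>M/\sqrt d$ on a fraction at least $M^2/d>\kappa$, contrary to tameness. So it is kept. Let $\phi$ be the fraction of its points on which $|m_i|\ge\rho$. Tameness gives
$$1/(2d)\le\rho^2+\phi M^2/d+\kappa .$$
Hence $\phi\ge1/(4M^2)>\zeta^2$, and Lemma 2 settles $i$.

*Inductive step.* Let $n\ge2$. We show that List always contains a state with at least $n-e$ settled indices in $I_0$. This is trivial at the start. Take such a state, a set $I$ of $n-e$ settled indices, and any $J\subseteq I_0\setminus I$ of size $r$.

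The first goal is that every index of $I\cup J$ be settled or flat, and that fewer than $q$ indices of $J$ be unsettled. Each call to CUT$(I\cup J)$ returns a state that meets this goal or has $q$ flat indices in $J$. By induction, SETTLE$(J)$ returns a state in which $J$ is settled. By Lemma 4, therefore, every call to the procedure P of Figure 1 returns a state meeting the first goal. Note that P changes only frames indexed by $J$.

The second goal is that fewer than $q$ indices be unsettled in each of $I$ and $J$. A state meeting the first goal either meets the second or has $q$ flat indices in $I$. By Lemma 4 again, RETRY$(\mathrm P,I,q)$ returns a state meeting the second goal.

In that state at most $2(q-1)<r/2$ indices of $I\cup J$ are unsettled. So at least $n-e+\lceil r/2\rceil$ are settled, which maintains the invariant.

*Cost.* Let $k(n)$ bound the cost for index sets of size at most $n$. CUT costs $O(n)$. Since $|J|/q\le4$, the procedure P costs $k(r)+O(\lambda^2n)$. One pass through the while loop, including the at most $3^n$ choices of $I$ and $J$, therefore costs
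$$O\Big(\lambda^2\,\frac nr\,\big(k(\lfloor\sqrt n\rfloor)+\lambda^2n\big)\Big).$$

We now sum $1/r$ over the passes. There are at most $2n/\lfloor\sqrt n\rfloor$ passes with $r=\lfloor\sqrt n\rfloor$, and they contribute at most 8. In the remaining passes $r=e$ at least halves each time, so they contribute at most 2. Hence, for an absolute constant $C$,
$$k(n)\le C\lambda^2n\,\big(k(\lfloor\sqrt n\rfloor)+\lambda^2n\big).$$
Let $j(n)$ be the number of applications of $n\mapsto\lfloor\sqrt n\rfloor$ needed to reach 1. For $C$ large enough, induction gives $k(n)\le n^2(2C\lambda^2)^{j(n)+1}$. Finally, $j(n)\le1+\lg\lg n$ for $n\ge2$. □

If all $s$ indices are settled, then all but a fraction $s\zeta\le\xi$ of the points lie in one cell. Taking $M=\sqrt d$, we obtain an $(\alpha,\beta,\xi)$-finder with
$$\alpha=s^2\tau L_\xi,\qquad\beta=s^2dL_\xi/\tau,\qquad L_\xi=\big(\lg(ds/\xi)\big)^{O(\lg\lg4s)}.\tag{2}$$
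It remains to apply boosting [Freund and Schapire 1997].

**LEMMA 6.** *An $(\alpha,\beta,1/4)$-finder yields a PAC learner for $\mathcal C_s^d$ that uses $m=\mathrm{poly}(2^\alpha,D,1/\epsilon,\lg(1/\delta))$ examples and time $2^\beta\,\mathrm{poly}(m)$.*

PROOF. Draw $m$ examples and put $\gamma=2^{-\alpha-2}$. Given a distribution $\mu$ on them, run the finder on the multiset with $\lceil2^{\alpha+3}m\,\mu(x)\rceil$ copies of each $x$. The uniform distribution on this multiset is within total variation distance $2^{-\alpha-3}$ of $\mu$.

For a pure region $R$, one of the functions $g=\pm\mathbf 1_R$ has $\mathbb E\,fg\ge2^{-\alpha-1}$ on the multiset, and hence $\mathbb E_\mu fg\ge\gamma$. We search the list for such a $g$.

Start with unit weights, and let $\mu$ be proportional to the weights. After finding $g$, multiply the weight of each $x$ by $e^{-\gamma f(x)g(x)}$. By convexity, the total weight is multiplied by at most
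$$\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2.$$
After $\ell=\lfloor2\gamma^{-2}\ln m\rfloor+1$ steps the total is below 1. The sign of the sum of the chosen functions then agrees with the whole sample. Repeating the finder $O(\lg(\ell/\delta))$ times per step makes all steps succeed with probability at least $1-\delta/2$.

By (1), these hypotheses satisfy $\lg\Pi(2m)\le2^{O(\alpha)}D\lg^2m$. Theorem 1 now gives the stated sample size. □

PROOF OF THEOREM 3. Apply Lemma 6 to (2) with $\xi=1/4$, noting that $D\le2^{O(\alpha)}$ and $\alpha\le\beta$. □

## 7. Learning $\mathcal C_s^d$ from Noisy Labels

The weights used in boosting depend on the true labels. The finder uses no labels, however, so we can avoid reweighting altogether.

### 7.1. A Decision-List Algorithm

Take an $(\alpha,\beta,\epsilon/8)$-finder and $m$ noisy examples. While more than $\epsilon m/8$ examples remain, do the following.

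1. Run the finder on the remaining points $X$.
2. Choose a listed region $R$ and a label $\sigma$ that minimize the fraction of $X\cap R$ whose observed label differs from $\sigma$.
3. Append the rule "if $x\in R$, predict $\sigma$", and delete $X\cap R$.

End the list with an arbitrary default label. There are at most $\ell=\lceil2^\alpha\ln(8/\epsilon)\rceil$ steps. We repeat the finder $O(\lg(\ell/\delta))$ times per step, so that with probability at least $1-\delta/3$ every list contains a pure region.

### 7.2. Analysis

**THEOREM 4.** *Under random classification noise of rate $\eta\le1/2-\gamma$, Theorem 3 holds with $L=(\lg(ds/\epsilon))^{O(\lg\lg4s)}$ and an extra factor $\mathrm{poly}(1/\gamma)$ in both bounds. Under Massart noise, the same bounds without this factor give a hypothesis that disagrees with a fresh noisy label with probability at most $\eta+\epsilon$.*

PROOF. In the Massart case put $\gamma=1/2$. Every set $X\cap R$ examined in step 2 has at least $2^{-\alpha}\epsilon m/8$ points, and is cut from the sample by a region of complexity $O(\ell2^\alpha)$. The final hypothesis is also a region of this complexity.

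Condition on the sample points, and take $m=\mathrm{poly}(2^\alpha,D,1/\epsilon,1/\gamma,\lg(1/\delta))$ large enough. Apply Hoeffding's inequality and a union bound, using (1), over all sets of this size and complexity and both labels. With probability at least $1-\delta/3$, every observed disagreement fraction is within $\epsilon\gamma/8$ of its expectation.

Suppose that $\sigma$ differs from $f$ on a fraction $\phi$ of such a set. The expectation is $\eta+(1-2\eta)\phi$ under random classification noise, and at most $\eta+\phi$ under Massart noise. A pure region offers a choice with $\phi\le\epsilon/8$.

Under random classification noise, every chosen rule therefore has
$$\phi\le\frac\epsilon8+\frac{2(\epsilon\gamma/8)}{1-2\eta}\le\frac\epsilon4.$$
So the list disagrees with $f$ on at most a fraction $3\epsilon/8$ of the sample.

Under Massart noise, every chosen rule has observed disagreement at most $\eta+\epsilon/4$. So the list has observed disagreement at most $\eta+3\epsilon/8$.

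Apply Theorem 1 with deviation $\epsilon/2$ and failure probability $\delta/3$, to the true labels in the first case and the noisy labels in the second. Substituting (2) gives the stated bounds. □

## 8. Learning from Polynomially Many Examples

Even with $\tau=1$, the powers of $\lambda$ keep the sample size in Theorem 3 superpolynomial. Lowering the ceiling to $M=\ln d$ reduces $\lambda$ to $O(\lg\lg d)$. A run may then fail to be tame. But a steep index has such large margins that it can be fixed cheaply and permanently.

**THEOREM 5.** *For every fixed $s$, the class $\mathcal C_s^d$ is PAC-learnable under every distribution from $\mathrm{poly}(d,1/\epsilon,\lg(1/\delta))$ examples in time*
$$2^{d(\lg\lg d)^{O(1)}/\lg d}\;\mathrm{poly}(1/\epsilon,\lg(1/\delta)).$$
*For fixed $\epsilon$, the two guarantees of Theorem 4 hold within the same bounds, with a factor $\mathrm{poly}(1/\gamma)$ for random classification noise.*

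PROOF. By Lemma 6 and the proof of Theorem 4, it suffices to build a finder with
$$\alpha=O(\lg d),\qquad\beta=d(\lg\lg d)^{O(1)}/\lg d$$
for fixed $s$ and $\xi$ and all large $d$.

Take $M=\ln d$, so that $\lambda=\Theta(\lg\lg d)$. By Lemma 5, SETTLE has cost at most $k=\lambda^c$ for a constant $c$. Choose $\tau=(\ln d)/\lambda^{c+1}$, which lies in $[1,\sqrt d]$. Then
$$ka=\ln d,\qquad kb=1024\,\lambda^{2c+2}d/\ln d .$$

We define a procedure FIND$(I)$ by induction on $j=|I|$, together with constants $c_j$. It will return sets of relative size at least $d^{-c_j}$ and of polynomial complexity. On one of these sets, each halfspace of $I$ will be constant outside a fraction $\zeta$. FIND$(\emptyset)$ returns its input, and $c_0=0$.

For $j\ge1$, run SETTLE$(I)$ from identity frames and return all the sets it returns. In addition, for every state formed in that run and every $i\in I$, apply CUT$(\{i\})$ using a second family of caps, drawn with the parameters
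$$\rho'=M/\sqrt d,\qquad\lambda'=a'=(c_{j-1}+1)\ln d .$$
Apply FIND$(I\setminus\{i\})$ to each resulting set, and return those sets as well.

The second family has $b'=\lambda'd/M^2=O(d/\lg d)$. Each of the three stages (SETTLE, CUT and the recursive call) shrinks the set by at most a polynomial factor and adds polynomial complexity. This defines $c_j$. The recursion has depth $s$, so the number of steps is $2^{O(kb+d/\lg d)}$. With probability at least $1/2$, all the $s+1$ families of caps satisfy Lemma 1.

If the run of SETTLE$(I)$ is tame, Lemma 5 supplies the required set. Otherwise some $i\in I$ is steep in some state of the run. There $|m_i|\ge\rho'$ on a fraction greater than $\kappa>e^{-2\lambda'}$. By Lemma 2, CUT returns a set $Y$ on which halfspace $i$ is constant outside a fraction $e^{-\lambda'}=d^{-c_{j-1}-1}$.

By induction, the recursive call on $Y$ returns a subset that is suitable for $I\setminus\{i\}$ and has size at least $d^{-c_{j-1}}|Y|$. The exceptions to halfspace $i$ form at most a fraction $1/d\le\zeta$ of this subset. This completes the induction. Since $s\zeta\le\xi$, FIND$(\{1,\dots,s\})$ is the required finder. □

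## 9. Concluding Remarks

For every fixed $c>0$, any Boolean function of $d^{1/4-c}$ halfspaces can be learned to inverse-polynomial error in time $2^{d^{1-2c+o(1)}}$, under any distribution and with random classification noise. For constant $d$ and large $s$, the algorithm of Bshouty et al. remains the faster one.

The factor $s^2$ arises because a joint cut costs $\Theta(s)$ and may expose only one flat index. We do not know whether it can be reduced to $s$. We also leave open whether the factor $(\lg\lg d)^{O(1)}$ in Theorem 5 can be removed.

## Appendix A. Proof of Lemma 1

Let $G(y)$ be the probability that a standard normal variable exceeds $y$. Put $h=\sqrt{8a}$ and $z=8\lambda/(h\rho)$. Then
$$z\ge h,\qquad z^2=8b,\qquad z\rho\le h,\qquad z\theta=1/(2h).$$
For $0\le y\le h$ we have
$$e^{hy/2}\le G(h-y)/G(h)\le e^{2hy}.\tag{3}$$
The left inequality follows by translating the integral for $G(h-y)$. The right one follows from $-G'(x)/G(x)\le x+1$ for $x\ge0$. Translation also gives $G(2z)\le G(2h)\le G(h)/4$.

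Draw $N$ independent pairs $(g_j,\chi_j)$, where $g_j$ is standard Gaussian in $\mathbb R^d$ and $\chi_j$ is an independent exponential variable of mean 1. The caps are $K_j=\{u:\langle g_j,u\rangle\ge h\}$. For a unit vector $v$, let $E_v$ be the event $z\langle g,v\rangle+\chi\ge3z^2$, and put
$$\pi_v(K_j)=\frac{2e^{5z^2/2}}{N\,G(h)}\;\mathbf 1[(g_j,\chi_j)\in E_v].$$

The quantity $e^{5z^2/2}\Pr[E_v\mid g]$ is at most $e^{z\langle g,v\rangle-z^2/2}$, with equality when $\langle g,v\rangle\le3z$. The latter expression is the density of the Gaussian with mean $zv$ relative to the standard one. Hence $e^{5z^2/2}\Pr[E_v]\le1$, and
$$0\le G(h-z\langle u,v\rangle)-e^{5z^2/2}\Pr[E_v\text{ and }\langle g,u\rangle\ge h]\le G(2z)\le G(h)/4 .$$

These events are intersections of at most two halfspaces in $\mathbb R^{d+1}$, so they form a class of VC-dimension $O(d)$. Also $1/G(h)=2^{O(a)}$ and $a\le b$. By Theorem 1, some $N=d\,2^{O(b)}$ makes all their empirical frequencies accurate to within $e^{-5z^2/2}G(h)/4$, with probability at least $1-2^{-d}$.

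In that case the total weight is at most $\Gamma=4/G(h)$, and for all unit $u$ and $v$,
$$\Big|\psi_v(u)-\frac{2G(h-z\langle u,v\rangle)}{G(h)}\Big|\le1 .$$
Now use (3) and the monotonicity of $G$. If $\langle u,v\rangle\ge0$, then $\psi_v(u)\ge1$. If $\langle u,v\rangle\le\theta$, then $\psi_v(u)\le2e+1\le7$. If $\langle u,v\rangle\ge\rho$, then $\psi_v(u)\ge2e^{4\lambda}-1\ge e^{4\lambda}$. □

## References

ALMAN, J., PATEL, S., AND SERVEDIO, R. A. 2026. Learning functions of halfspaces. arXiv:2603.08700.

BANG, T. 1951. A solution of the "plank problem." *Proc. Amer. Math. Soc. 2*, 990–993.

BSHOUTY, N. H., GOLDMAN, S. A., MATHIAS, H. D., SURI, S., AND TAMAKI, H. 1998. Noise-tolerant distribution-free learning of general geometric concepts. *J. ACM 45*, 5.

DIAKONIKOLAS, I., GOULEAKIS, T., AND TZAMOS, C. 2019. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*.

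DIAKONIKOLAS, I., TZAMOS, C., AND KANE, D. M. 2023. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*. arXiv:2212.03008.

DUNAGAN, J., AND VEMPALA, S. 2004. A simple polynomial-time rescaling algorithm for solving linear programs. In *STOC*.

ESFANDIARI, H., AND HAJIAGHAYI, M. 2027. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

FORSTER, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci. 65*, 612–625.

FREUND, Y., AND SCHAPIRE, R. E. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci. 55*, 119–139.

LOVETT, S. 2016. Communication is bounded by root of rank. *J. ACM 63*, 1.

LU, S. 2026. Learning intersections of two halfspaces. arXiv:2612.19653.

NISAN, N., AND WIGDERSON, A. 1995. On rank vs. communication complexity. *Combinatorica 15*, 557–565.

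PATEL, S., AND VEMPALA, S. 2026. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

VAPNIK, V. N., AND CHERVONENKIS, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl. 16*, 264–280.
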